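\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\DN}{\mathcal D_N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SDP}{SDP}

\title{A random majorant for Gaussian matrices\\ and error-free Lehner bounds at a fixed marginal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a centered Gaussian Hermitian matrix with covariance map
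$\eta_X(K)=\E XKX$. We prove that for every $Z\succ0$ there is a random matrix
$R\succeq0$ such that
\[
X\preceq Z+\eta_X(R)\quad\text{almost surely},\qquad \E R\preceq Z^{-1}.
\]
Thus the inequality behind Lehner's formula for free semicircular operators
holds for all Gaussian matrices, in every dimension, once $Z^{-1}$ is allowed to
fluctuate. For GUE sums with arbitrary Hermitian coefficients, it follows that
the expected maximal energy over states with a prescribed marginal is at most
its free value, with no error term. A discrete form of the argument applies to
every real symmetric matrix with zero diagonal and independent centered entries
of finite variance. It gives
\[
\E\max_{|v_i|=1}\sum_{i,j}X_{ij}\ip{v_i}{v_j}
\le2\sum_i\Bigl(\sum_j\E X_{ij}^2\Bigr)^{1/2}.
\]
Under a Lindeberg condition this bound is asymptotically an equality, uniformly
in the dimension and the variance profile. We also determine the expected
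$\ell_p\to\ell_q$ norm of a matrix with independent centered Gaussian entries
for $q<2<p$, up to constants depending on $p$ and $q$. Finally, we show that the
expected eigenvalues of a deterministic matrix plus a GUE matrix are majorized
by the corresponding free convolution. For the unconstrained largest eigenvalue
of a GUE sum, no error-free bound is possible.
\end{abstract}

\section{Introduction}

Large independent GUE matrices behave like a free semicircular family.
Voiculescu proved this for moments~\cite{Voi}, and Haagerup and Thorbj\o rnsen
proved it for norms~\cite{HT}. The quantitative forms of the latter result bound
a random norm by the free norm plus an error. One classical estimate needs no
error: the Sudakov--Fernique inequality shows that the expected largest
eigenvalue of a normalized GOE or GUE matrix is at most $2$ in every dimension
(see~\cite[Section~II.c]{DS} for the argument). This paper looks for the general
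form of that exact inequality.

Our starting point is the work of Collins and Yamagishi~\cite{CY} on the model
\[
H_M=A_0\otimes I_M+\frac1{\sqrt M}\sum_{i=1}^nA_i\otimes G_i .
\]
Here $A_0,\ldots,A_n\in M_N(\C)$ are Hermitian, and the $G_i$ are independent
$M\times M$ GUE matrices with entries of variance one. Replacing $M^{-1/2}G_i$
by free semicircular variables gives an operator $H_{\mathrm{free}}$. Let $\DN$
be the set of $N\times N$ density matrices, and put
\[
\eta(K)=\sum_{i=1}^nA_iKA_i,\qquad
\phi(C)=\Tr(A_0C)+2\Tr\bigl[(C^{1/2}\eta(C)C^{1/2})^{1/2}\bigr].
\]

\begin{theorem}[Lehner's formula and its dual]\label{thm:lehner}
The top $\rho_+$ of the spectrum of $H_{\mathrm{free}}$ is
\[
\rho_+=\inf_{Z\succ0}\lambda_{\max}\bigl(A_0+Z+\eta(Z^{-1})\bigr)
=\max_{C\in\DN}\phi(C).
\]
\end{theorem}

The first formula is due to Lehner~\cite{Lehner}. Both are stated in this form
in \cite[Theorem~1.1 and Proposition~3.3]{CY}, where the duality is credited to
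van Handel; see also Kunisky~\cite{Kun}. The upper bound comes from the operator
inequality $H_{\mathrm{free}}\preceq(A_0+Z+\eta(Z^{-1}))\otimes1$.

Collins and Yamagishi divide the unit vectors of $\C^N\otimes\C^M$ into
\emph{fibers} according to their marginal $C$ on $\C^N$. When
$A_1,\ldots,A_n\succeq0$ and $M\ge N$, a Sudakov--Fernique comparison produces
the functional $\phi$, and with it the edge $\rho_+$ up to an error. For signed
coefficients they show that the increment condition fails on a single fiber,
and that the direct repair replaces the constant $2$ in $\phi$ by $2\sqrt2$.
They conclude that another comparison appears to be needed.

We give such a comparison. It holds pathwise, and it uses neither positivity
nor a tensor structure.

\begin{theorem}[Main theorem]\label{thm:main}
Let $X$ be a centered Gaussian Hermitian $m\times m$ matrix with arbitrary
covariance, and put $\eta_X(K)=\E XKX$. For every $Z\succ0$ there is a random
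matrix $R\succeq0$, measurable with respect to $X$, such that
\[
X\preceq Z+\eta_X(R)\quad\text{almost surely},\qquad\E R\preceq Z^{-1}.
\]
More generally, for every $Z\succ0$ and $r\ge1$ there is such an $R$ with
\[
X\preceq Z+\frac{r+1}2\,\eta_X(R)\quad\text{almost surely},\qquad
\E\Tr\Phi(R)^r\le\Tr\Phi(Z^{-1})^r
\]
for all completely positive maps $\Phi$ from $M_m(\C)$ to a matrix algebra.
\end{theorem}

A majorant with a small mean is easy to find, since
$X\preceq Z+\frac14XZ^{-1}X$. The content of the theorem is that its random part
can be chosen in the range of $\eta_X$. That range is often very small. It
consists of scalars for a GUE matrix, and it lies in $M_N(\C)\otimes I_M$ for the
random part of $H_M$. States with a common marginal therefore all see the same
fluctuation, which disappears on taking expectations. For $C\in\DN$, define
\[
\Lambda_C(H)=\max\{\Tr(\varrho H):\varrho\succeq0,\ \Tr_M\varrho=C\},
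\]
where $\Tr_M$ is the partial trace over $\C^M$. The admissible states include
the whole fiber over $C$.

\begin{theorem}[Error-free bound on every fiber]\label{thm:fiber}
For all $n,N,M\ge1$, all Hermitian $A_0,\ldots,A_n$ and all $C\in\DN$,
\[
\E\Lambda_C(H_M)\le\phi(C).
\]
For fixed coefficients and fixed $C$, the left side tends to $\phi(C)$ as
$M\to\infty$.
\end{theorem}

Hence $\rho_+=\sup_M\max_C\E\Lambda_C(H_M)$, whereas
$\E\lambda_{\max}(H_M)=\E\max_C\Lambda_C(H_M)$. Any excess of the expected
largest eigenvalue over the free edge comes from exchanging the maximum over
marginals with the expectation.

The same principle holds without Gaussianity. For a real symmetric matrix $X$,
let
\[
\SDP(X)=\max\{\Tr(\varrho X):\varrho\succeq0,\ \varrho_{ii}=1\text{ for all }i\}
=\max_{|v_i|=1}\sum_{i,j}X_{ij}\ip{v_i}{v_j}.
\]
This is the semidefinite relaxation used for maximum cut and community
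detection. The prescribed marginal is now the diagonal.

\begin{theorem}[Independent entries]\label{thm:sdp}
Let $X$ be a real symmetric $m\times m$ matrix with zero diagonal. Assume that
the entries $X_{ij}$, $i<j$, are independent and centered, with finite variances
$\sigma_{ij}^2$, and put $d_i=\sum_j\sigma_{ij}^2$. Then
\begin{equation}\label{eq:sdp-upper}
\E\SDP(X)\le2\sum_i\sqrt{d_i}.
\end{equation}
Conversely, for every $\varepsilon>0$ there is a $\delta>0$, depending only on
$\varepsilon$, such that
\begin{equation}\label{eq:sdp-lower}
\E\SDP(X)\ge(2-\varepsilon)\sum_i\sqrt{d_i}
\end{equation}
whenever
\begin{equation}\label{eq:lindeberg}
\sum_j\E\bigl[X_{ij}^2\,\mathbf 1\{X_{ij}^2>\delta\min(d_i,d_j)\}\bigr]
\le\delta d_i\qquad\text{for every }i.
\end{equation}
\end{theorem}

The right side of \eqref{eq:sdp-upper} equals $m\,\phi(I_m/m)$ for $A_0=0$ and
the covariance map $K\mapsto\diag(\sum_j\sigma_{ij}^2K_{jj})_i$. So no choice of
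entry distributions can exceed the free semicircular value.

For example, let $X$ be the centered adjacency matrix of a graph with
independent edges of probabilities $p_{ij}$, so that
$d_i=\sum_jp_{ij}(1-p_{ij})$. Condition \eqref{eq:lindeberg} holds once
$\min_id_i\ge1/\delta$. Therefore
\[
\E\SDP(X)=(2-o(1))\sum_i\sqrt{d_i}\qquad\text{as }\min_id_i\to\infty,
\]
uniformly in $m$ and in the probabilities $p_{ij}$.

The case $r>1$ of Theorem~\ref{thm:main} allows the marginal to vary, at the
cost of a constant factor. We write $p^*$ for the exponent conjugate to $p$.

\begin{corollary}[$\ell_p\to\ell_q$ norms]\label{cor:pq}
Let $1\le q<2<p\le\infty$, and let $X=(a_{ij}g_{ij})$ be a real rectangular
matrix with independent standard Gaussians $g_{ij}$. Put
\[
D_1=\max_{\|v\|_p\le1}
\Bigl\|\Bigl(\sqrt{\textstyle\sum_ja_{ij}^2v_j^2}\,\Bigr)_i\Bigr\|_q,
\qquad
D_2=\max_{\|u\|_{q^*}\le1}
\Bigl\|\Bigl(\sqrt{\textstyle\sum_ia_{ij}^2u_i^2}\,\Bigr)_j\Bigr\|_{p^*},
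\]
and define $r$ by $1/r=\min\{2/q-1,\,1-2/p\}$. Then
\[
\sqrt{2/\pi}\,\max\{D_1,D_2\}\le\E\|X\|_{\ell_p\to\ell_q}
\le\sqrt{r+1}\,(D_1+D_2).
\]
\end{corollary}

This is the range $q<2<p$ of a conjecture of Adamczak, Prochno, Strzelecka and
Strzelecki~\cite{APSS}, who proved the upper bound up to logarithmic factors.

For a single GUE matrix, an error-free comparison holds across the whole
spectrum. We list eigenvalues in decreasing order.

\begin{theorem}[Majorization by the free convolution]\label{thm:kyfan}
Let $A\in M_M(\C)$ be Hermitian and let $G$ be an $M\times M$ GUE matrix. Let
$\gamma$ be the decreasing quantile function of the free convolution of the
spectral distribution of $A$ with the standard semicircle law. Then
\[
\frac1M\sum_{j=1}^k\E\lambda_j(A+M^{-1/2}G)\le\int_0^{k/M}\gamma(u)\,du,
\qquad1\le k\le M,
\]
with equality for $k=M$.
\end{theorem}

There are two bodies of earlier work to compare with. The first concerns spectral
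edges. Chen, Garza-Vargas and van Handel~\cite{CGVvH} prove strong convergence
for fixed $n$ and $N=e^{o(M)}$. Bandeira, Boedihardjo and van Handel~\cite{BBvH}
compare general Gaussian matrices with their free models, and Brailovskaya and
van Handel~\cite{BvH} extend this to independent sums. Bandeira, Kunisky,
Nizi\'c-Nikolac, Pesenti and Wang~\cite{BKNPW} bound Gaussian norms by Lehner's
formula with an additional term in the objective. Stojnic~\cite{Sto1,Sto2} gives
asymptotic arguments by Gaussian comparison, first for positive and then for
indefinite coefficients. A general bound for the unconstrained edge must have an
error that grows with the dimension (Example~\ref{ex:marginal}), and we do not
improve the known bounds on $\E\|H_M\|$. Our point is that, at a fixed marginal,
both the error and all restrictions on $n,N,M$ disappear. For positive
coefficients, $M\ge N$ and vector states, the inequality of
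Theorem~\ref{thm:fiber} also follows from the comparison in~\cite{CY}.

The second concerns random semidefinite programs. Gu\'edon and
Vershynin~\cite{GV} used Grothendieck's inequality to bound $\SDP(X)$ for
inhomogeneous random graphs in terms of the average degree, with a constant that
is not sharp. Montanari and Sen~\cite{MS} found the constant $2$ for the GOE and
for Erd\H os--R\'enyi graphs of large constant degree. For those graphs Fan and
Montanari~\cite{FM} obtained finer asymptotic bounds, and their upper bound is
slightly stronger than \eqref{eq:sdp-upper} in that special case. Musipatla,
O'Donnell, Schramm and Wu~\cite{MOSW} found the limiting value for random lifts
of a fixed model, using strong convergence. Theorem~\ref{thm:sdp} gives the
sharp constant for arbitrary variance profiles, and its upper bound holds at
every size under second moments alone.

The proofs move a barrier so that its resolvent is a positive supermartingale.
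This combines two known ideas. One is the barrier method of Batson, Spielman and
Srivastava~\cite{BSS}, in the randomized form of Srivastava and
Vershynin~\cite{SV}. The other is the method of random characteristics of von
Soosten and Warzel~\cite{vSW}. Because the resolvent is positive and the
barrier's mean displacement is linear in it, we never have to show that it
concentrates.

The paper is arranged as follows. Section~\ref{sec:setup} fixes notation and
recalls three inequalities. Sections~\ref{sec:main} and~\ref{sec:fiber} prove
Theorems~\ref{thm:main} and~\ref{thm:fiber}. Sections~\ref{sec:upper}
and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:sdp}.
Section~\ref{sec:pq} proves Corollary~\ref{cor:pq}, and Section~\ref{sec:kyfan}
proves Theorem~\ref{thm:kyfan}. Section~\ref{sec:failure} shows that two natural
strengthenings are false.

\section{Setup and preliminaries}\label{sec:setup}

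We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius
norm, $|\cdot|$ for the Euclidean norm, and $E_{ij}$ for the matrix units. A
centered Gaussian Hermitian matrix has the law of $\sum_ag_aB_a$, where the
$g_a$ are independent real standard Gaussians and the $B_a$ are deterministic
Hermitian matrices. Then $\eta_X(K)=\sum_aB_aKB_a$. Our GUE normalization gives
$\E GKG=\Tr(K)I_M$.

\begin{lemma}[{\cite[Lemma~3.2]{CY}}]\label{lem:amgm}
For $C,D\succeq0$,
\[
\inf_{Z\succ0}\{\Tr(CZ)+\Tr(DZ^{-1})\}=2\Tr\bigl[(C^{1/2}DC^{1/2})^{1/2}\bigr].
\]
\end{lemma}

\begin{lemma}[Epstein's concavity theorem]\label{lem:epstein}
If $\Psi$ is a completely positive map between matrix algebras and $r\ge1$, then
$S\mapsto\Tr\Psi(S^{1/r})^r$ is concave on positive definite matrices.
\end{lemma}

\begin{proof}
For $\Psi(S)=V^*SV$ this is proved in~\cite{Epstein}; see also
\cite[Theorem~1.1]{CL}. In general write $\Psi(S)=V^*(S\otimes I)V$, and pad with
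zeros to make $V$ square.
\end{proof}

\begin{lemma}[Rosenthal's inequality, see~\c{P}]\label{lem:rosenthal}
For $r\ge2$ and independent centered random vectors $\zeta_j$ in a Hilbert space,
\[
\E\Bigl|\sum_j\zeta_j\Bigr|^r\le
c_r\Bigl[\Bigl(\sum_j\E|\zeta_j|^2\Bigr)^{r/2}+\sum_j\E|\zeta_j|^r\Bigr].
\]
\end{lemma}

\begin{proof}
See Pinelis~\cite{Pinelis}.
\end{proof}

\section{The resolvent supermartingale and proof of the main theorem}
\label{sec:main}

Fix $r\ge1$ and put $\kappa=(r+1)/2$. Let $X_t=\sum_ab_a(t)B_a$, where the $b_a$
are independent standard Brownian motions, so that $X_1$ has the law of $X$.
Define $T_t$ and $R_t$ by
\begin{equation}\label{eq:flow}
T_t=Z-X_t+\kappa\int_0^t\eta_X(R_s)\,ds,\qquad R_t=T_t^{-1}.
\end{equation}
For each Brownian path, this is an ordinary differential equation for $T_t+X_t$
with locally Lipschitz right side. It has a unique solution with $T_t\succ0$ on
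a maximal interval $[0,\zeta)$. If $\zeta<\infty$, then $T_t$ does not stay in a
compact subset of the positive definite cone. On $[0,\zeta)$, It\^o's formula
$dR=-R\,dT\,R+R\,dT\,R\,dT\,R$ gives
\begin{equation}\label{eq:ito}
dR_t=R_t\,dX_t\,R_t-(\kappa-1)R_t\,\eta_X(R_t)\,R_t\,dt.
\end{equation}

\begin{lemma}[The barrier is never reached]\label{lem:global}
Almost surely $\zeta=\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito}, $\Tr R_t$ is a nonnegative local supermartingale on
$[0,\zeta)$. Stop it when $T_t$ leaves a compact subset of the cone, apply the
maximal inequality, and exhaust the cone. This gives
\[
\mathbb P\Bigl\{\sup_{t<\zeta}\Tr R_t>\lambda\Bigr\}\le\frac{\Tr Z^{-1}}\lambda .
\]
So $R_t$ is almost surely bounded on $[0,\zeta)$. If $\zeta$ were finite,
\eqref{eq:flow} would show that $T_t$ is bounded as well. It would then stay in
a compact subset of the cone, a contradiction.
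\end{proof}

\begin{lemma}[Moments of the resolvent]\label{lem:moments}
Let $\Phi$ be completely positive and put $F(R)=\Tr\Phi(R)^r$. Then
$\E F(R_t)\le F(Z^{-1})$ for all $t\ge0$.
\end{lemma}

\begin{proof}
After restricting to the range of $\Phi(I)$, we may assume that $\Phi(R)\succ0$
whenever $R\succ0$. Then $F$ is smooth on the cone. Fix $R\succ0$ and put
$K=R^{1/2}B_aR^{1/2}$. By Lemma~\ref{lem:epstein} with
$\Psi=\Phi(R^{1/2}\,\cdot\,R^{1/2})$, the function
\[
s\mapsto F\bigl(R^{1/2}(I+rsK)^{1/r}R^{1/2}\bigr)
\]
is concave near $0$. Since
$(I+rsK)^{1/r}=I+sK-\frac{r-1}2s^2K^2+O(s^3)$, its second derivative at $0$ gives
\[
D^2F(R)[RB_aR,\,RB_aR]\le(r-1)\,DF(R)[RB_aRB_aR].
\]
By \eqref{eq:ito}, the drift of $F(R_t)$ at $R_t=R$ is
\[
\frac12\sum_a\Bigl(D^2F(R)[RB_aR,\,RB_aR]-(r-1)\,DF(R)[RB_aRB_aR]\Bigr)\le0 .
\]
Thus $F(R_t)$ is a nonnegative local supermartingale, and Fatou's lemma
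finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $T_1\succ0$, we have $X_1\preceq Z+\kappa\,\eta_X(\int_0^1R_t\,dt)$. The
integral is integrable by Lemma~\ref{lem:moments} with $\Phi=\Tr$. Set
\[
R=\E\Bigl[\int_0^1R_t\,dt\Bigm|X_1\Bigr].
\]
Then $X_1\preceq Z+\kappa\,\eta_X(R)$ almost surely. Each $F$ in
Lemma~\ref{lem:moments} is convex, so Jensen's inequality gives
$\E F(R)\le F(Z^{-1})$. For $r=1$, the maps $\Phi(R)=\ip v{Rv}$ give
$\E R\preceq Z^{-1}$.
\end{proof}

\begin{remark}
Take $Z=zI$ and $\Phi=\eta_X$, and optimize over $z>0$. This gives
\[
\E\lambda_{\max}(X)\le\sqrt{2(r+1)}\,\bigl(\Tr(\E X^2)^r\bigr)^{1/(2r)},
\]
the usual consequence of the noncommutative Khintchine inequality. So the
theorem passes from Lehner's bound at $r=1$ to Khintchine's at
$r\approx\log m$.
\end{remark}

\section{The bound on a fiber}\label{sec:fiber}

\begin{proposition}[A majorant in the coefficient algebra]\label{prop:pencil}
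For every positive definite $Z\in M_N(\C)$ there is an integrable random
Hermitian matrix $Y\in M_N(\C)$ with
\[
H_M\preceq Y\otimes I_M\quad\text{almost surely},\qquad
\E Y\preceq A_0+Z+\eta(Z^{-1}).
\]
\end{proposition}

\begin{proof}
Let $X=H_M-A_0\otimes I_M$. Evaluating on elementary tensors shows that
\[
\eta_X(K)=\eta(M^{-1}\Tr_MK)\otimes I_M .
\]
Apply Theorem~\ref{thm:main} with $Z\otimes I_M$, and put
$Y=A_0+Z+\eta(M^{-1}\Tr_MR)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fiber}]
If $\varrho\succeq0$ has marginal $C$, then $\Tr(\varrho H_M)\le\Tr(CY)$. Hence
\[
\E\Lambda_C(H_M)\le\Tr(A_0C)+\Tr(CZ)+\Tr(\eta(C)Z^{-1}).
\]
By Lemma~\ref{lem:amgm}, the infimum of the right side over $Z$ is $\phi(C)$.

For the limit we may assume $C\succ0$. Indeed, compressing the coefficients to
the range of $C$ changes neither $\Lambda_C(H_M)$ nor $\phi(C)$. The state
$\varrho_0=C\otimes I_M/M$ is then strictly feasible. Semidefinite duality
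provides a Hermitian $Y_M$ with
\[
H_M\preceq Y_M\otimes I_M,\qquad\Tr(CY_M)=\Lambda_C(H_M).
\]
Almost surely, the norms $\|M^{-1/2}G_i\|$ are bounded in $M$, and the joint
moments of these matrices converge to those of a free semicircular family
\cite[Chapter~5]{AGZ}. Fix such a realization. We have $Y_M+\|H_M\|I\succeq0$ and
$\Tr[C(Y_M+\|H_M\|I)]\le2\|H_M\|$, so the $Y_M$ are bounded.

Choose a subsequence along which $\Lambda_C(H_M)$ tends to its lower limit and
$Y_M\to Y_\infty$. The moments of the positive matrices $Y_M\otimes I_M-H_M$
converge to those of $Y_\infty\otimes1-H_{\mathrm{free}}$. The limiting trace is
faithful, so this operator is positive. Theorem~\ref{thm:lehner}, with
$A_0-Y_\infty$ in place of $A_0$, gives $\phi(C)-\Tr(CY_\infty)\le0$. Thus
$\liminf\Lambda_C(H_M)\ge\phi(C)$ almost surely.

Finally, $\Tr(\varrho_0H_M)$ has mean $\Tr(A_0C)$ and converges almost surely to
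that value. Fatou's lemma, applied to $\Lambda_C(H_M)-\Tr(\varrho_0H_M)\ge0$,
gives $\liminf\E\Lambda_C(H_M)\ge\phi(C)$.
\end{proof}

\begin{remark}[Tails and the unconstrained edge]
By the proof of \cite[Lemma~7.1]{CY}, $\Lambda_C(H_M)$ is a Lipschitz function
of the $G_i$ with constant $(\|\eta(I)\|/M)^{1/2}$. Gaussian concentration gives
\[
\mathbb P\{\Lambda_C(H_M)\ge\phi(C)+t\}\le e^{-Mt^2/(2\|\eta(I)\|)},\qquad t>0.
\]
Every state with marginal $C$ has a purification $C^{1/2}W$ with $WW^*=I_N$.
Hence $|\Lambda_C(H)-\Lambda_{C'}(H)|\le2\|H\|\,\|C^{1/2}-C'^{1/2}\|_F$. A finite
net in $\DN$ now recovers the known bound
$\limsup_M\E\lambda_{\max}(H_M)\le\rho_+$ for every fixed Hermitian family.
\end{remark}

\section{Independent entries: the upper bound}\label{sec:upper}

We need a replacement for It\^o's formula that tolerates jumps. It uses the
average of the observed and expected quadratic variations, a combination
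familiar from the scalar inequalities of Bercu and Touati~\cite{BT}.

\begin{lemma}[One step of the barrier]\label{lem:step}
Let $T\succ0$ be deterministic, and let $\Delta$ be a centered square-integrable
random Hermitian matrix. Put
\[
T'=T-\Delta+\tfrac12\Delta T^{-1}\Delta+\tfrac12\E[\Delta T^{-1}\Delta].
\]
Then $T'\succeq T/2$ and $\E\,T'^{-1}\preceq T^{-1}$.
\end{lemma}

\begin{proof}
Conjugating by $T^{-1/2}$, we may assume $T=I$. With $S=\E\Delta^2$, we have
\[
2T'=(I-\Delta)^2+I+S\succeq I .
\]
Let $v$ be a bounded random vector, and write $v=\bar v+w$ with $\bar v=\E v$.
Since $\Delta$ is centered,
\[
\begin{aligned}
\E|(I-\Delta)v|^2
&\ge2\Rea\E\ip{\bar v}{(I-\Delta)v}-|\bar v|^2
=|\bar v|^2-2\Rea\E\ip{\Delta\bar v}w\\
&\ge|\bar v|^2-\ip{\bar v}{S\bar v}-\E|w|^2 .
\end{aligned}
\]
Also $\E\ip v{(I+S)v}\ge|\bar v|^2+\ip{\bar v}{S\bar v}+\E|w|^2$. Adding the two
bounds gives $\E\ip v{T'v}\ge|\E v|^2$. Take $v=T'^{-1}x$ with $x$ deterministic.
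Then $P=\E\,T'^{-1}$ satisfies $P\succeq P^2$, so $P\preceq I$.
\end{proof}

The quadratic variation of a single real entry is not diagonal. It can be
bounded by its diagonal part, without loss, if the barrier also makes a centered
diagonal move.

\begin{lemma}[Diagonal correction]\label{lem:steer}
Let $R$ be real and positive definite, and let $i\ne j$. Put
\[
J=E_{ij}+E_{ji},\qquad
D=\frac{R_{ij}}2\Bigl(\frac{E_{ii}}{R_{ii}}+\frac{E_{jj}}{R_{jj}}\Bigr),\qquad
K=R_{jj}E_{ii}+R_{ii}E_{jj}.
\]
Then $(J-D)R(J-D)\preceq K$.
\end{lemma}

\begin{proof}
Only the $2\times2$ block indexed by $i,j$ matters. Put
$V=\diag(R_{ii},R_{jj})^{1/2}$, $c=\sqrt{R_{ii}R_{jj}}$ and
$\theta=R_{ij}/c\in(-1,1)$. On this block,
\[
R=V(I+\theta J)V,\qquad V(J-D)V=c\,(J-\tfrac\theta2I),\qquad VKV=c^2I .
\]
The claim is therefore $(J-\frac\theta2I)^2(I+\theta J)\preceq I$. The
eigenvalues of the left side are
$(1\mp\frac\theta2)^2(1\pm\theta)=1-\frac34\theta^2\pm\frac14\theta^3\le1$.
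\end{proof}

\begin{proposition}[A diagonal majorant]\label{prop:diag}
Let $X$ be as in Theorem~\ref{thm:sdp}. For every real $Z\succ0$ there is an
integrable random diagonal matrix $Y$ with
\[
X\preceq Z+Y\quad\text{almost surely},\qquad
\E Y_{ii}\le\sum_j\sigma_{ij}^2(Z^{-1})_{jj}.
\]
\end{proposition}

\begin{proof}
Reveal the entries above the diagonal one at a time, starting from $T_0=Z$.
Suppose that step $k$ reveals $X_{ij}$. Form $J,D,K$ as in
Lemma~\ref{lem:steer} from $R=T_{k-1}^{-1}$, and set
\[
Y_k=X_{ij}D+\tfrac12(X_{ij}^2+\sigma_{ij}^2)K,\qquad
T_k=T_{k-1}-X_{ij}J+Y_k .
\]
Conditionally on the earlier entries, apply Lemma~\ref{lem:step} with
$T=T_{k-1}$ and $\Delta=X_{ij}(J-D)$. Lemma~\ref{lem:steer} shows that
$T_k\succeq T'$. By induction, $T_k\succ0$ and $\E\,T_k^{-1}\preceq Z^{-1}$.

The same induction gives integrability of $T_k$ and $Y_k$. Indeed, $X_{ij}$ is
independent of $(D,K)$, the matrix $K$ is integrable, and
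\[
|D_{ii}|\le\tfrac12\sqrt{R_{jj}/R_{ii}}\le\tfrac14\bigl(R_{jj}+(T_{k-1})_{ii}\bigr),
\]
because $1/R_{ii}\le(T_{k-1})_{ii}$. The entry $D_{jj}$ is treated in the same
way. It follows that
\[
\E Y_k=\sigma_{ij}^2\,\E K\preceq
\sigma_{ij}^2\bigl((Z^{-1})_{jj}E_{ii}+(Z^{-1})_{ii}E_{jj}\bigr).
\]
Put $Y=\sum_kY_k$. The last of the matrices $T_k$ is $Z-X+Y$, which is therefore
positive.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sdp-upper}]
Take $Z=\diag(z_i)$ with $z_i>0$. Proposition~\ref{prop:diag} gives
\[
\E\SDP(X)\le\Tr Z+\E\Tr Y\le\sum_i(z_i+d_i/z_i).
\]
Now minimize over the $z_i$.
\end{proof}

\section{Independent entries: the matching lower bound}\label{sec:lower}

We build feasible vectors from weighted paths. This adapts the local
constructions of Fan and Montanari~\cite{FM} to arbitrary variance profiles.
Indices with $d_i=0$ have zero rows and are discarded. Until the last paragraph
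of this section, we assume
\begin{equation}\label{eq:bounded}
X_{ij}^2\le\delta d_i\quad\text{almost surely, for all }i,j,
\end{equation}
with $\delta\le1$. Put $\xi_{ij}=X_{ij}/\sqrt{d_i}$ and $\pi_{ij}=\E\xi_{ij}^2$.
Then $(\pi_{ij})$ is a Markov transition matrix with entries at most $\delta$.

For a set $S$ of indices, $i\notin S$ and $k\ge0$, define
\[
u_{i,k}^S=\sum\xi_{i_0i_1}\xi_{i_1i_2}\cdots\xi_{i_{k-1}i_k}\,e_{i_k}\in\mathbb R^m .
\]
The sum is over sequences of distinct indices $i=i_0,\ldots,i_k$ outside $S$.
In particular $u^S_{i,0}=e_i$, and
\begin{equation}\label{eq:recursion}
u_{i,k+1}^S=\sum_{a\notin S\cup\{i\}}\xi_{ia}\,u_{a,k}^{S\cup\{i\}}.
\end{equation}
The vectors $u_{a,k}^{S\cup\{i\}}$ are independent of row $i$ of $X$. Apply
Lemma~\ref{lem:rosenthal} conditionally on them, and use $|\xi_{ia}|\le1$ and
Jensen's inequality. This gives
$\E|u_{i,k+1}^S|^r\le2c_r\max_a\E|u_{a,k}^{S\cup\{i\}}|^r$. Hence every moment of
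$|u_{i,k}^S|$ is bounded in terms of $k$ and the order of the moment.

Write $U\approx V$ if $U-V\to0$ in $L^2$ as $\delta\to0$, uniformly over the
model and the indices, with $|S|$ and the path lengths fixed. All the variables
below have bounded moments, so it is enough to check convergence in $L^1$.

Distinct paths from $i$ have distinct edge sets, so their weights are
orthogonal. For $j\ne i$, the quantity
$\E|u_{i,k}^S-u_{i,k}^{S\cup\{j\}}|^2$ is thus at most the probability that the
Markov chain started at $i$ visits $j$ within $k$ steps. This is at most
$k\delta$, and so
\begin{equation}\label{eq:delete}
u_{i,k}^S\approx u_{i,k}^{S\cup\{j\}} .
\end{equation}

\begin{lemma}[Approximate orthonormality]\label{lem:ortho}
For $i,j\notin S$, we have
$\ip{u_{i,k}^S}{u_{j,l}^S}\approx\mathbf 1\{i=j,\ k=l\}$.
\end{lemma}

\begin{proof}
Put $S'=S\cup\{i\}$. First let $i\ne j$, and argue by induction on $k$. By
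\eqref{eq:delete}, we may replace $u_{j,l}^S$ by $u_{j,l}^{S'}$. For $k=0$ the
inner product is then zero. For $k\ge1$, \eqref{eq:recursion} gives
\[
\E\ip{u_{i,k}^S}{u_{j,l}^{S'}}^2
=\sum_{a\notin S'}\pi_{ia}\,\E\ip{u_{a,k-1}^{S'}}{u_{j,l}^{S'}}^2 .
\]
The term $a=j$ is $O(\delta)$, and the rest tends to zero by induction.

Now let $i=j$, and argue by induction on $\min(k,l)$. If this minimum is zero,
the claim is an identity. Otherwise
\[
\ip{u_{i,k}^S}{u_{i,l}^S}=\sum_{a,b\notin S'}\xi_{ia}\xi_{ib}Q_{ab},
\qquad Q_{ab}=\ip{u_{a,k-1}^{S'}}{u_{b,l-1}^{S'}},
\]
and $Q$ is independent of row $i$. The sum over $a\ne b$ has second moment at
most $2\sum_{a\ne b}\pi_{ia}\pi_{ib}\E Q_{ab}^2$, which tends to zero by the first
case. In the diagonal sum, the induction hypothesis lets us replace $Q_{aa}$ by
$\mathbf 1\{k=l\}$, with an error tending to zero in $L^1$. Finally,
$\sum_{a\notin S'}\xi_{ia}^2$ has mean in $[1-|S|\delta,1]$ and variance at most
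$\delta$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sdp-lower}]
Fix an integer $L\ge1$, put $\beta=L/(L+2)$, and set
\[
v_i=\frac1{\sqrt{L+2}}\sum_{k=0}^Lu_{i,k}^\emptyset .
\]
Let $\Pi$ be the metric projection onto the closed unit ball. The vectors
$\Pi v_i$ can be extended to unit vectors by adding mutually orthogonal
components. Since $X$ has zero diagonal,
\[
\SDP(X)\ge\sum_{i\ne j}X_{ij}\ip{\Pi v_i}{\Pi v_j}.
\]

Fix $i\ne j$. A path from $i$ can use the edge $\{i,j\}$ only in its first step.
Therefore
\[
v_i=v_i^0+\xi_{ij}w_j,\qquad v_j=v_j^0+\xi_{ji}w_i,
\]
where $w_j=(L+2)^{-1/2}\sum_{k<L}u_{j,k}^{\{i\}}$ and $w_i$ is defined
symmetrically. The four vectors $v_i^0,v_j^0,w_i,w_j$ are jointly independent of
$X_{ij}$, and $v_j^0\approx v_j$. By \eqref{eq:delete} and Lemma~\ref{lem:ortho},
\[
|v_j^0|^2\approx\frac{L+1}{L+2},\qquad|w_j|^2\approx\beta,\qquad
\ip{w_j}{v_j^0}\approx\beta,
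\]
and likewise for $i$. Consequently the event
\[
\Omega=\{|v_i^0|,|v_j^0|\le1-\sqrt\delta,\quad|w_i|,|w_j|\le1\}
\]
is independent of $X_{ij}$ and has probability tending to one.

Let $U=\ip{\Pi v_i}{\Pi v_j}-\ip{\Pi v_i^0}{\Pi v_j^0}$. Since $X_{ij}$ is
centered, $\E X_{ij}\ip{\Pi v_i}{\Pi v_j}=\E X_{ij}U$. The map $\Pi$ is
$1$-Lipschitz, so
\[
|U|\le|\xi_{ij}|\,|w_j|+|\xi_{ji}|\,|w_i| .
\]
On $\Omega$ the projections have no effect, and
\[
U=\xi_{ij}\ip{w_j}{v_j^0}+\xi_{ji}\ip{v_i^0}{w_i}+\xi_{ij}\xi_{ji}\ip{w_i}{w_j}.
\]
The last term is at most $\sqrt\delta\,|\xi_{ij}|$ in absolute value there. Use
this identity on $\Omega$, and the preceding bound with Cauchy--Schwarz on its
complement. We obtain, uniformly as $\delta\to0$,
\[
\E X_{ij}U=(\beta+o(1))\,\sigma_{ij}^2\bigl(d_i^{-1/2}+d_j^{-1/2}\bigr).
\]
Summing over $i\ne j$ gives $\E\SDP(X)\ge(2\beta-o(1))\sum_i\sqrt{d_i}$. Taking
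$L$ large and then $\delta$ small proves \eqref{eq:sdp-lower} under
\eqref{eq:bounded}.

Now assume only \eqref{eq:lindeberg}, with $\delta\le1/16$. Write $X=X'+X''$,
where $X'_{ij}$ is $X_{ij}\mathbf 1\{X_{ij}^2\le\delta\min(d_i,d_j)\}$ minus its
mean. The corresponding row variances satisfy $d_i''\le\delta d_i$ and
$\sqrt{d_i'}\ge(1-\sqrt\delta)\sqrt{d_i}$. Hence
$(X'_{ij})^2\le4\delta d_i\le16\delta d_i'$, and the bounded case applies to $X'$.
Moreover $\SDP(X)\ge\SDP(X')-\SDP(-X'')$, and \eqref{eq:sdp-upper} gives
$\E\SDP(-X'')\le2\sqrt\delta\sum_i\sqrt{d_i}$. This completes the proof of
Theorem~\ref{thm:sdp}.
\end{proof}

\section{Norms from $\ell_p$ to $\ell_q$}\label{sec:pq}

\begin{proof}[Proof of Corollary~\ref{cor:pq}]
For the lower bound, use $\E\|Xv\|_q\ge\|(\E|(Xv)_i|)_i\|_q$ and the same
inequality for the transpose.

For the upper bound, let $W=(X+\mathrm iX')/\sqrt2$, where $X'$ is an independent
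copy of $X$, and put $S=(a_{ij}^2)$. Consider the Hermitian matrix
$\widehat W=\bigl(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\bigr)$. Since
$\E W_{ij}^2=0$, its covariance map sends a matrix with diagonal $(x,x')$ to
$\diag(Sx',S^{\top}x)$.

Apply Theorem~\ref{thm:main} to $\widehat W$ with $Z=\diag(z,z')$, and put
$\kappa=(r+1)/2$. The majorant has the form $\diag(y,y')$ with $y,y'\ge0$.
Taking for $\Phi$ the diagonal entries of the covariance map gives
\[
\|y_i\|_{L^r}\le z_i+\kappa\,(S(1/z'))_i,\qquad
\|y'_j\|_{L^r}\le z'_j+\kappa\,(S^{\top}(1/z))_j ,
\]
where reciprocals are taken entrywise.

Let $\alpha=(q^*/2)^*$ and $\beta=(p/2)^*$, so that $r=\max\{\alpha,\beta\}$. For
real $u,v$ with $\|u\|_{q^*}\le1$ and $\|v\|_p\le1$,
\[
\sqrt2\,\ip u{Xv}=2\Rea\ip u{Wv}\le\sum_iy_iu_i^2+\sum_jy_j'v_j^2
\le\|y\|_\alpha+\|y'\|_\beta .
\]
Since $\E\|y\|_\alpha\le(\sum_i\|y_i\|_{L^r}^\alpha)^{1/\alpha}$, and similarly
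for $y'$, we get
\[
\sqrt2\,\E\|X\|_{\ell_p\to\ell_q}\le
\bigl[\|z'\|_\beta+\kappa\|S(1/z')\|_\alpha\bigr]
+\bigl[\|z\|_\alpha+\kappa\|S^{\top}(1/z)\|_\beta\bigr].
\]
The first bracket is the maximum of $\sum_j(x'_jz'_j+\kappa(S^{\top}x)_j/z'_j)$
over the compact convex set of $x,x'\ge0$ with $\|x\|_{q^*/2}\le1$ and
$\|x'\|_{p/2}\le1$. This expression is linear in $(x,x')$ and convex in $z'$. By
Sion's minimax theorem~\cite{Sion}, the infimum of the bracket over $z'>0$ is
\[
2\sqrt\kappa\,\max_{x,x'}\sum_j\sqrt{x'_j(S^{\top}x)_j}=2\sqrt\kappa\,D_2 .
\]
In the same way, the infimum of the second bracket over $z>0$ is
$2\sqrt\kappa\,D_1$. Since $\sqrt{2\kappa}=\sqrt{r+1}$, the claim follows.
\end{proof}

\section{The whole spectrum of a deformed GUE matrix}\label{sec:kyfan}

We interpolate between GUE noise and free noise, as in~\cite{CGP}. For sums of
the largest eigenvalues, the finite-dimensional correction turns out to have a
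sign.

Write $\tr=M^{-1}\Tr$ and $M^{-1/2}G=\sum_ag_aB_a$. For every matrix $K$,
\begin{equation}\label{eq:contract}
\sum_aB_aKB_a=\tr(K)I,\qquad\sum_a\bigl(\tr(KB_a)\bigr)^2=M^{-2}\tr(K^2).
\end{equation}
For functions of $t\ge0$ and a Hermitian matrix $S$, let $\partial_a$ be the
derivative in $S$ along $B_a$, and put
$\mathcal L=\frac12\sum_a\partial_a^2-\partial_t$.

Let $\nu=\nu_{t,S}$ be the free convolution of the spectral distribution of $S$
with the semicircle law of variance $t$. For $\Ima z>0$, set
\[
\omega=z-t\int\frac{d\nu(x)}{z-x},\qquad R=(\omega-S)^{-1},\qquad
Q=-\Ima R=(\Ima\omega)R^*R\succ0 .
\]
The subordination equation~\cite{Biane} states that
$\int(z-x)^{-1}d\nu(x)=\tr R$. Thus
\begin{equation}\label{eq:subord}
\omega+t\tr R=z,\qquad\Ima\omega>t\tr Q .
\end{equation}
In particular $|t\tr R^2|<1$. So $\omega$ is smooth in $(t,S,z)$, including at
$t=0$, and $\omega':=\partial_z\omega=(1-t\tr R^2)^{-1}$.

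\begin{lemma}[The logarithmic potential]\label{lem:log}
The function $\ell(z)=\int\log(z-x)\,d\nu(x)$ satisfies
\[
\partial_a\ell=-\tr(RB_a),\qquad
\mathcal L\ell=\frac t{6M^2}\,\partial_z\tr R^3 .
\]
\end{lemma}

\begin{proof}
We have $\ell=\tr\log(\omega-S)+\frac t2(\tr R)^2$. Indeed, both sides have
$z$-derivative $\tr R$, and both are $\log z+o(1)$ at $\mathrm i\infty$. When this
formula is differentiated in $t$ or $S$, the variations of $\omega$ and $\tr R$
combine by \eqref{eq:subord} to give
\[
\partial_t\ell=-\tfrac12(\tr R)^2,\qquad\partial_a\ell=-\tr(RB_a).
\]
Equation \eqref{eq:subord} also gives $\partial_a\omega=-t\omega'\tr(R^2B_a)$.
By \eqref{eq:contract},
\[
\sum_a\partial_a^2\ell
=\sum_a\bigl(-\tr(RB_aRB_a)+\partial_a\omega\,\tr(R^2B_a)\bigr)
=-(\tr R)^2-\frac{t\omega'}{M^2}\tr R^4 .
\]
It remains to note that $\partial_z\tr R^3=-3\omega'\tr R^4$.
\end{proof}

Fix $0<\alpha<1$ and $\varepsilon>0$. Define $f_\varepsilon$ by
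$f_\varepsilon(0)=0$ and
$f_\varepsilon'(x)=\frac12+\frac1\pi\arctan(x/\varepsilon)$. It is strictly
convex and $1$-Lipschitz, and it increases to $x_+$ as $\varepsilon\downarrow0$.
Put
\[
\Psi(t,S,y)=\int f_\varepsilon(x-y)\,d\nu_{t,S}(x),\qquad
F(t,S)=\min_{y\in\mathbb R}\{\alpha y+\Psi(t,S,y)\}.
\]

\begin{lemma}[Sign of the correction]\label{lem:sign}
The function $F$ is smooth, and $\mathcal LF\le0$.
\end{lemma}

\begin{proof}
We have $\partial_y\Psi=-\frac1\pi\Ima\ell(y+\mathrm i\varepsilon)$, and
$\Psi-f_\varepsilon(-y)\to0$ as $y\to\infty$. Hence
\[
\Psi=f_\varepsilon(-y)+\frac1\pi\int_y^\infty
\Ima\bigl[\ell(x+\mathrm i\varepsilon)-\log(x+\mathrm i\varepsilon)\bigr]\,dx .
\]
At infinity, $\ell(z)-\log z$ is a power series in $1/z$ with real coefficients.
So the integrand and its derivatives in $(t,S)$ are $O(x^{-2})$, locally
uniformly, and we may differentiate under the integral. With $R$ and $Q$
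evaluated at $z=y+\mathrm i\varepsilon$, Lemma~\ref{lem:log} gives
\[
\mathcal L\Psi=-\frac t{6\pi M^2}\Ima\tr R^3,\qquad
\partial_y^2\Psi=\frac{\tr Q}\pi,\qquad
\partial_a\partial_y\Psi=-\frac{\tr(QB_a)}\pi .
\]
The derivative $\alpha+\partial_y\Psi$ increases from $\alpha-1$ to $\alpha$, and
$\partial_y^2\Psi>0$. The minimizer $y$ is therefore unique and smooth in
$(t,S)$. Differentiating at the minimizer and using \eqref{eq:contract}, we find
\[
\mathcal LF
=\mathcal L\Psi-\frac{\sum_a(\partial_a\partial_y\Psi)^2}{2\,\partial_y^2\Psi}
=-\frac1{2\pi M^2}\Bigl(\frac t3\Ima\tr R^3+\frac{\tr Q^2}{\tr Q}\Bigr).
\]
Since $R$ is normal,
$\Ima R^3=4Q^3-3R^*R\,Q=4Q^3-3Q^2/\Ima\omega$. The expression in parentheses
thus equals
\[
\frac{4t}3\tr Q^3+\Bigl(\frac1{\tr Q}-\frac t{\Ima\omega}\Bigr)\tr Q^2,
\]
which is nonnegative by \eqref{eq:subord}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kyfan}]
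For $k=M$, both sides equal $\tr A$. Otherwise take $\alpha=k/M$, and let
$X_t=\sum_ab_a(t)B_a$ as in Section~\ref{sec:main}. The measure $\nu_{t,S}$ is the
law of $S+\sqrt t\,s$, with $s$ semicircular and free from $M_M(\C)$. Its
quantiles, and hence $F(t,S)$, are $1$-Lipschitz in $S$ for the operator norm. By
It\^o's formula and Lemma~\ref{lem:sign}, $F(1-t,A+X_t)$ is a supermartingale.
Consequently
\[
\E F(0,A+X_1)\le F(1,A)
\le\min_y\Bigl\{\alpha y+\int(x-y)_+\,d\nu_{1,A}(x)\Bigr\}
=\int_0^\alpha\gamma(u)\,du .
\]
For fixed $S$, the minimizers defining $F(0,S)$ stay bounded as
$\varepsilon\downarrow0$. So $F(0,S)$ increases to
\[
\min_y\{\alpha y+\tr(S-y)_+\}=\frac1M\sum_{j\le k}\lambda_j(S).
\]
Monotone convergence completes the proof.
\end{proof}

\section{Failure of two stronger comparisons}\label{sec:failure}

We close with two examples that mark the limits of error-free comparison.

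\begin{example}[The marginal cannot be released]\label{ex:marginal}
Take $n=N$, $A_0=0$ and $A_i=E_{ii}$. Then $\rho_+=2$, while $H_M$ is a direct
sum of $N$ independent normalized GUE matrices. Its diagonal entries include $N$
independent Gaussians of variance $1/M$. Therefore
$\E\lambda_{\max}(H_M)\ge c\sqrt{\log N/M}$ for a universal $c>0$, and this is
unbounded in $N$. By contrast, Theorem~\ref{thm:fiber} gives
$\E\Lambda_C(H_M)\le2$ for every $C$.
\end{example}

\begin{example}[Majorization fails for signed coefficients]
Take $M=1$, $A_0=0$, $A_1=\sigma_x/\sqrt2$ and $A_2=\sigma_y/\sqrt2$, where
$\sigma_x,\sigma_y$ are Pauli matrices. The eigenvalues of $H_1$ are $\pm|g|$,
with $g$ a standard complex Gaussian. Since $\eta(I)=I$, the operator
$H_{\mathrm{free}}$ has the standard semicircle law. The mean of the upper half
of that law is $8/(3\pi)$, but
\[
\E\lambda_{\max}(H_1)=\frac{\sqrt\pi}2>\frac8{3\pi}.
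\]
So Theorem~\ref{thm:kyfan}, unlike Theorem~\ref{thm:fiber}, does not extend to
all Hermitian coefficient families.
\end{example}

\end{document}
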